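# Multiplier Rules for Almost Every Right-Hand Side in Vector Optimization: the Exact Range of Validity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A vector optimization problem is considered with $n$ variables, $s$ objectives, cone inequality constraints, $p$ equality constraints and a closed set constraint. If the directional derivatives are nonlinear, or the tangent cone is nonconvex, Fritz John multipliers valid on the whole tangent cone need not exist. This paper determines when they exist for almost every right-hand side and almost every efficient value, with no convexity assumption and no constraint qualification. The set is assumed to be continuously approximated by its tangent cones. The property holds for all Hadamard directionally differentiable data if and only if $p\le1$ or $n\le s+p+1$. It holds for all Fréchet differentiable data if and only if $p\le 1$ or $n\le s+p+2$. On finite unions of polyhedra, the exact bounds for piecewise $C^\kappa$ data and for $C^\kappa$ data, $\kappa\geq 1$, are $n\le s+p-1+2\kappa$ and $n\le s+p+2\kappa$ respectively.

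**Keywords** Vector Optimization, Image Space, $U$-regularity, Generic Optimality Conditions, Topological Degree.

**AMS Math. Subj. Class.** 90C29, 90C46, 90C31, 49J52

## 1 Introduction

The purpose of this paper is to find out how often the maximum principle holds in vector problems with inequality, equality and set constraints, when the convexity hypotheses normally used to prove it are missing.

Cambini [3] showed that, for Hadamard directionally differentiable data, efficiency forces two cones of the image space to be disjoint. Multipliers valid on a cone $U$ of directions require more, namely a separating hyperplane. He called the missing property *$U$-regularity* and showed that it can fail when $U$ is the tangent cone. His main sufficient conditions, like the earlier one in [1], are convexity assumptions.

A different approach is to perturb the right-hand side of the constraints. For inequality constraints alone, the value function is monotone and hence differentiable almost everywhere, which yields multipliers [4, 5]. Equality constraints destroy this monotonicity. The usual genericity results then rest on Sard's theorem, so that they require a number of derivatives comparable with the number of variables [17, 18], or semialgebraic data [7, 14].

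Here the multiplier rule on the whole tangent cone is called *generic* if, for almost every right-hand side, it holds at almost every locally efficient value. For a scalar objective this means at every local solution. The main results are summarized below. Assumption $(H_X)$, stated in Section 2, says that the closed set $X$ is continuously approximated by its tangent cones, which may be nonconvex.

| Data | Set $X$ | The rule is generic for all such problems if and only if |
|---|---|---|
| Hadamard directionally differentiable | satisfies $(H_X)$ | $p\le1$ or $n\le s+p+1$ |
| Fréchet differentiable | satisfies $(H_X)$ | $p\le1$ or $n\le s+p+2$ |
| piecewise $C^\kappa$, $\kappa\ge1$ | finite union of polyhedra | $p\le1$ or $n\le s+p-1+2\kappa$ |
| $C^\kappa$, $\kappa\ge1$ | finite union of polyhedra | $p\le1$ or $n\le s+p+2\kappa$ |

The answer depends neither on the ordering cones nor on the number of inequalities.

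In Section 3 a separation lemma, valid almost everywhere, is proved in the image space. In Section 4 it is transferred to the decision space in the nondifferentiable case. In Section 5 a degree argument gains one more dimension for differentiable data. Finally, in Section 6 all four bounds are shown to be exact, and the results are compared with the literature.

## 2 Statement of the problem

For $b=(b_g,b_h)\in\mathbb R^m\times\mathbb R^p$ consider the problem

$$P(b):\qquad C\_\max\ f(x),\qquad g(x)\in b_g+V,\qquad h(x)=b_h,\qquad x\in X .$$

Here $A\subseteq\mathbb R^n$ is open, $X$ is closed in $A$, and $F=(f,g,h):A\to\mathbb R^N$, where $N=s+m+p\ge2$, $s\ge 1$ and $m,p\ge0$. The cones $C\subset\mathbb R^s$ and $V\subseteq\mathbb R^m$ are closed, convex and pointed, with nonempty interior. A feasible point $x_0$ is *locally efficient* if no feasible $x$ near $x_0$ has $f(x)\in f(x_0)+(C\setminus\{0\})$.

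The Bouligand tangent cone is denoted by $T(X,x)$. The cone of interior directions $I(X,x)$ consists of the vectors $v$ such that $x+tv'\in X$ for all small $t>0$ and all $v'$ near $v$. The following assumptions are used.

**$(H_N)$** $F$ is Hadamard directionally differentiable at every $x\in A$. That is, $F(x+v)=F(x)+F'(x;v)+o(|v|)$, with $F'(x;\cdot)$ continuous and positively homogeneous.

**$(H_X)$** For every $x\in X$ there is a continuous map $\omega$, from a neighbourhood of $0$ in $T(X,x)$ into $X$, such that $\omega(v)=x+v+o(|v|)$.

**$(H_\kappa)$** $X$ is the intersection of $A$ with a finite union of polyhedra. Moreover, $F$ is piecewise $C^\kappa$, that is, locally a continuous selection of finitely many $C^\kappa$ maps.

Here $\kappa\ge1$ is real, and for noninteger $\kappa$ the class $C^\kappa$ is the usual local Hölder class. Assumption $(H_X)$ is satisfied by $X=A$, by closed convex sets, by finite unions of polyhedra (such as complementarity and sparsity constraints), and by their images under $C^1$ diffeomorphisms. Assumption $(H_\kappa)$ implies the other two [16]. **Assumption $(H_N)$ is in force throughout**, so that $F$ is continuous.

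The multiplier rule at $x_0$ on a cone $U$ is the following.

**$(C_N)$** There is $\alpha=(\alpha_f,\alpha_g,\alpha_h)\in C^+\times V^+\times\mathbb R^p$, $\alpha\ne0$, such that
$$\alpha_g^T(g(x_0)-b_g)=0,\qquad \alpha^TF'(x_0;v)\le0\quad\forall v\in U .$$

Here $C^+$ and $V^+$ are the positive polars. This is the condition of [3], with complementarity added because the inequalities need not be binding. At a locally efficient point with binding constraints it is equivalent to $U$-regularity [3, Theorem 4.2].

**Definition 2.1** A locally efficient point $x_0$ of $P(b)$ is *irregular* if $(C_N)$ fails for $U=T(X,x_0)$. In that case $(f(x_0),b)$ is an *irregular value*. The rule is *generic* if, for Lebesgue almost every $b$,
$$\mathcal H^{s-1}\big(\{a\in\mathbb R^s:(a,b)\text{ is an irregular value}\}\big)=0 .$$

The Hausdorff measure $\mathcal H^{s-1}$ is the natural measure on an efficient frontier. For $s=1$ the condition says that $P(b)$ has no irregular point.

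## 3 Generic separation in the Image Space

Put $D=C\times V\times0$, $D^\circ=\mathrm{Int}(C)\times\mathrm{Int}(V)\times0$ and $Y=\mathbb R^{s+m}\times0$. Fix a unit vector $e\in\mathrm{Int}(C)$, and let $e_1,\dots,e_p$ be the coordinate vectors of $\mathbb R^p$. The spaces $\mathbb R^s$ and $\mathbb R^p$ are regarded as subspaces of $\mathbb R^N$.

Let $\Pi$ be the orthogonal projection onto $e^\perp$. A subset of $\mathbb R^N$ is *negligible* if its image under $\Pi$ has zero $(N-1)$-dimensional measure.

Let $E\subseteq\mathbb R^N$ be closed, with $E-D\subseteq E$. A point $z\in E$ is a *top point* if $z+re\notin E$ for all $r>0$. Besides the interior directions of $E$, a much thinner kind of direction is needed.

**Definition 3.1** A vector $w\in Y$ is a *sweeping direction* of $E$ at $z$ if there are $\varepsilon>0$ and $i\le p$ such that, for every $\delta>0$, the set
$$J_\delta=\{\eta\in\mathbb R:\ \exists t\in(0,\delta],\ |\eta|\le\delta t,\ \ z+tw'+\eta e_i\in E\ \ \forall w'\in Y,\ |w'-w|\le\varepsilon\}$$
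contains either $0$ or a nonempty open interval with endpoint $0$.

The next proof uses two classical facts.

- A real function of several variables which is nondecreasing in each of them is differentiable almost everywhere [4].
- An arbitrary real function of one variable has right derivative $+\infty$ only on a null set [15, Chapter IX].

The assertion on interior directions is a form of the Haslam-Jones–Ward theorem (see [20]).

**Lemma 3.1** *Outside a negligible set, every top point $z$ of $E$ has the following properties.*

*i) If $I(E,z)\neq\emptyset$, there is $\alpha$ with $\alpha^Te=1$ such that $\alpha^Tw\le0$ for every interior direction and every sweeping direction $w$.*

*ii) There is no $c\in\mathbb Q^p\setminus\{0\}$ such that, for every $k>0$, $z+rc+kre\in E$ for all sufficiently small $r>0$.*

*Proof* For $\zeta\in e^\perp$ let $\varphi(\zeta)=\sup\{\tau:\zeta+\tau e\in E\}$. This extended real function is upper semicontinuous. The top points are the points $\zeta+\varphi(\zeta)e$ with $\varphi(\zeta)$ finite.

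*ii)* For fixed $c$, the exceptional $\zeta$ are points where $\arctan\varphi$ has one-sided derivative $+\infty$ in the direction $c$. The set of such points belongs to the $\sigma$-algebra generated by the analytic sets, so it is measurable. It is null on each line parallel to $c$, and Fubini's theorem applies.

*i)* Let $G$ be the projection of the set of top points having an interior direction. If $w\in I(E,z)$ and $\zeta=\Pi z$, then
$$\varphi(\zeta+t\xi)\ge\varphi(\zeta)+t\,e^Tw\qquad\text{for small }t>0\text{ and }\xi\text{ near }\Pi w. \tag{3.1}$$
Hence there are a solid simplicial cone $O\subset e^\perp$ and a linear form $\lambda$, both taken from fixed countable families, such that $(\varphi+\lambda)(\zeta')\ge(\varphi+\lambda)(\zeta)$ for all $\zeta'\in\zeta+O$ near $\zeta$. So $G$ is a countable union of sets $G'$, on each of which some $\varphi+\lambda$ is bounded and nondecreasing for the order given by some $O$.

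Such a function has a real-valued nondecreasing extension to $e^\perp$: at $\zeta'$ take its supremum over $G'\cap(\zeta'-O)$, or a fixed lower bound if that set is empty. The extension is differentiable almost everywhere. By inner regularity, $G$ is therefore covered, up to a null set, by countably many compact sets $S$, on each of which $\varphi$ agrees with a function differentiable at every point of $S$.

Let $\ell$ be the derivative of that function at $\zeta\in S$, and define $\alpha^Tw=e^Tw-\ell(\Pi w)$. If $\zeta$ is a density point of $S$, every direction is tangent to $S$ at $\zeta$. Then (3.1) gives $\alpha^Tw\le0$ on $I(E,z)$.

To treat sweeping directions, take $a$ in a countable dense subset of $\Pi Y$ and rational $\varepsilon',\delta_0>0$. Consider the compact set
$$S'=\{\zeta\in S:\ \forall t\in[0,\delta_0]\ \ \exists a'\in\Pi Y,\ |a'-a|\le\varepsilon',\ \zeta+ta'\in S\}.$$
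By the density theorem in the slices parallel to $\Pi Y$, almost every $\zeta\in S$ belongs, for each $a$ and $\varepsilon'$, to such a set $S'$. By the density theorem on lines, almost every point of $S'$ is a limit of points of $S'$ from both sides along each $e_i$. Discard the countably many exceptional null sets.

Now let $w$ be sweeping at $z=\zeta+\varphi(\zeta)e$, with data $\varepsilon$ and $i$. Choose $\varepsilon'<\varepsilon/2$, then $a$ with $|a-\Pi w|\le\varepsilon'$, then $\delta_0$ with $\zeta\in S'$. For each $\delta\le\delta_0$ there is $\eta\in J_\delta$ with $\zeta+\eta e_i\in S'$. Take the corresponding $t$, and then $a'$ with $\zeta+\eta e_i+ta'\in S$. The vector $w'=a'+(e^Tw)e$ lies in $Y$ and satisfies $|w'-w|\le2\varepsilon'$. Therefore
$$t\,e^Tw\le\varphi(\zeta+\eta e_i+ta')-\varphi(\zeta)=t\,\ell(a')+O(\delta t)+o(t).$$
Letting $\delta\to0$ and then $\varepsilon'\to0$ gives $\alpha^Tw\le0$. □

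For each closed ball $B\subset A$ with rational centre and radius, the lemma applies to the closed set
$$E_B=F(X\cap B)-D .$$
Let $\mathcal N$ be the union of the resulting exceptional sets. It is negligible. A locally efficient point $x_0$ of $P(b)$ is called *typical* if $z=(f(x_0),b)\notin\mathcal N$.

Whenever a locally efficient point $x_0$ is considered, $B$ is chosen so that $x_0\in\mathrm{Int}(B)$ and $x_0$ is efficient within $B$. Then $z$ is a top point of $E_B$, and
$$z=F(x_0)-\bar g,\qquad\text{where }\ \bar g=(0,g(x_0)-b_g,0)\in D .$$

**Lemma 3.2** *If the set of irregular values is negligible, the rule is generic.*

*Proof* By Fubini's theorem, for almost every $b$ the irregular values $(a,b)$ give a set of points $\Pi a$ of zero $\mathcal H^{s-1}$ measure. If $(a,b)$ and $(a',b)$ are top points of the same $E_B$, then $a-a'\notin\pm\mathrm{Int}(C)$. So $\Pi$ has a Lipschitz inverse on each of these countably many sets. □

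## 4 Generic multipliers in the Decision Space: the nondifferentiable case

When $x_0$ is fixed, write $T=T(X,x_0)$ and $F'(v)=F'(x_0;v)$. As observed in [3, Lemma 4.1], if $h'(T)$ lies in a closed half-space through the origin, then $(C_N)$ holds on $T$ with $\alpha_f=0$ and $\alpha_g=0$. This is called the *trivial case*.

### 4.1 Covering directions

**Definition 4.1** A vector $v$ is a *covering direction* at $x_0$ if for every $\varepsilon>0$ there is $\delta>0$ with the following property. Whenever $0<t<\delta$ and $|c-h'(v)|<\delta$, some $x\in X$ satisfies $|x-x_0-tv|\le\varepsilon t$ and $h(x)=h(x_0)+tc$.

The cone of covering directions need not be convex. The next result holds for all $n$ and $p$.

**Theorem 4.1** *Let $x_0$ be a typical point having at least one covering direction. Then $(C_N)$ holds on the cone of covering directions, with $\alpha_f\neq0$. The multiplier is the vector $\alpha$ of Lemma 3.1.*

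*Proof* Let $v$ be covering, $d\in D^\circ$ and $\theta\in\mathbb R$. For $w$ near $F'(v)-d+\theta\bar g$ and small $t>0$, choose $x\in X\cap B$ as in Definition 4.1, with $\varepsilon$ small and with $c$ equal to the last block of $w$. Then
$$F(x)-(z+tw)=(1-t\theta)\bar g+td',$$
where $d'\in Y$ is near $d$. The right side lies in $D$, so $F'(v)-d+\theta\bar g\in I(E_B,z)$. Lemma 3.1 gives
$$\alpha^T(F'(v)-d+\theta\bar g)\le0\qquad\forall d\in D^\circ,\ \forall\theta\in\mathbb R .$$
Hence $\alpha^T\bar g=0$, $\alpha_f\in C^+$, $\alpha_g\in V^+$ and $\alpha^TF'(v)\le0$. Finally, $\alpha_f^Te=1$. □

Covering directions are produced by Brouwer's theorem, as in Halkin [8].

**Lemma 4.1** *Assume $(H_X)$. Let $\sigma$ be a continuous map from a neighbourhood of $h'(v)$ into $T$, with $\sigma(h'(v))=v$ and $h'(\sigma(c))=c$. Then $v$ is a covering direction.*

*Proof* Take a closed ball of radius $\rho$ about $h'(v)$ on which $|\sigma-v|\le\varepsilon/2$. For small $t$, the continuous map $c\mapsto[h(\omega(t\sigma(c)))-h(x_0)]/t$ differs from the identity by at most $\rho/2$ on this ball. By Brouwer's theorem, its image contains the concentric ball of radius $\rho/2$. □

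### 4.2 Points of corank at most one

For $x\in X$, let $\Lambda(x)$ be the set of vectors $w$ such that
$$T(X,x)+w=T(X,x),\qquad F'(x;v+w)=F'(x;v)+F'(x;w)\quad\forall v\in T(X,x).$$
This is a linear subspace, and $F'(x;\cdot)$ is linear on it. The *corank* of $x$ is $p-\dim h'(x;\Lambda(x))$.

**Theorem 4.2** *Assume $(H_X)$. A typical point of corank at most one is not irregular.*

*Proof* Write $\Lambda=\Lambda(x_0)$, and let $R:h'(\Lambda)\to\Lambda$ be a linear right inverse of $h'$. If the corank is zero, Lemma 4.1 applies to every $v\in T$ with $\sigma(c)=v+R(c-h'(v))$, and Theorem 4.1 concludes.

Let the corank be one. Excluding the trivial case, some $v\in T$ has $h'(v)\notin h'(\Lambda)$. Every such $v$ is covering. Indeed, write $c=\lambda h'(v)+c'$ with $c'\in h'(\Lambda)$, and put $\sigma(c)=\lambda v+Rc'$ for $\lambda>0$. Theorem 4.1 gives a multiplier $\alpha$ valid for all these directions. Applying it on $v+\Lambda$ shows that $\alpha^TF'$ vanishes on $\Lambda$.

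Any other vector of $T$ differs by an element of $\Lambda$ from a vector $v\in T$ with $h'(v)=0$. For such a $v$ it is enough to prove that $F'(v)-d$ is sweeping for every $d\in D^\circ$. Lemma 3.1 then gives $\alpha^TF'(v)\le0$ on letting $d\to0$.

Choose $i$ with $e_i\notin h'(\Lambda)$, and let $\tilde h$ consist of the other $p-1$ components of $h$. Then $\tilde h'$ maps $\Lambda$ onto $\mathbb R^{p-1}$. Let $\tilde R$ be a linear right inverse. For $|\xi|\le1$ put
$$x(t,\xi)=\omega(t(v+\tilde R\xi)),\qquad \Psi(t,\xi)=\frac{\tilde h(x(t,\xi))-\tilde h(x_0)}{t},\qquad\Psi(0,\xi)=\xi .$$
The map $\Psi$ is continuous. For small $t_1>0$ and $t\le t_1$, the map $\xi\mapsto\xi-\Psi(t,\xi)$ sends the unit ball into itself.

Browder's theorem [2] states that the fixed points of a continuous family of self-maps of a ball, indexed by a compact interval, contain a connected set meeting both ends of the interval. So there is a connected set $\Gamma$ of zeros of $\Psi$ with $0\le t\le t_1$, meeting both $t=0$ and $t=t_1$. For $p=1$, simply take $\Gamma=[0,t_1]$.

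On the zero set of $\Psi$, $\xi\to0$ as $t\to0$. Hence on $\Gamma$
$$F(x)=F(x_0)+tF'(v)+o(t),\qquad h(x)=b_h+\eta e_i,$$
where $\eta$ is continuous and $\eta=o(t)$. Take $\varepsilon$ small in terms of $d$. Given $\delta$, if $t_1$ is small enough, every value of $\eta$ attained on $\Gamma$ with $t>0$ belongs to $J_\delta$.

The set $\eta(\Gamma)$ is an interval containing $0$. If it is $\{0\}$, a point with $t=t_1$ shows that $0\in J_\delta$. Otherwise all its nonzero elements belong to $J_\delta$. Thus $F'(v)-d$ is sweeping. □

### 4.3 Points of higher corank

Let $p\ge2$ and $q=s+p-1$, and regard $\Phi=(\Pi f,h)$ as a map into $\mathbb R^q$. Let $X_j$ be the set of points $x\in X$ of corank at least two with $\dim\Lambda(x)\le j$. At these points $\Phi'(x;\cdot)$ has rank at most $q-2$ on $\Lambda(x)$.

Part *i)* of the next lemma adapts the stratification of directionally differentiable functions in [10, 12]. Part *ii)* uses Moreira's form of the Morse–Sard theorem [11]. It states that a $C^\kappa$ map from an open subset of $\mathbb R^k$ into $\mathbb R^q$ sends its points of rank at most $r<\min(k,q)$ to a set of zero $\mathcal H^{r+(k-r)/\kappa}$ measure.

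**Lemma 4.2** *The set $\Phi(X_j)$ is Lebesgue null in each of the following cases:*

*i) $(H_X)$ holds and $j\le q$;*

*ii) $(H_\kappa)$ holds and $j\le q-2+2\kappa$.*

*Proof* *i)* Let $\mathcal G$ be the graph of $F$ over $X$, and put $\hat x=(x,F(x))$. Let $\hat T_x$ and $\hat\Lambda_x$ be the graphs of $F'(x;\cdot)$ over $T(X,x)$ and $\Lambda(x)$. Thus $\hat\Lambda_x$ is the group of translations preserving $\hat T_x$. Put $d_x=\mathrm{dist}(\cdot,\hat T_x)$. Assumptions $(H_N)$ and $(H_X)$ give
$$\mathrm{dist}(\hat x+\xi,\mathcal G)=d_x(\xi)+o(|\xi|). \tag{4.1}$$

Fix $\varepsilon>0$. By compactness, for each $x$ there is a rational $\theta>0$ such that every unit vector $w$ satisfying
$$|d_x(\xi+w)-d_x(\xi)|\le\theta(3|\xi|+1)\qquad\text{for }|\xi|\le1/\theta \tag{4.2}$$
lies within $\varepsilon$ of $\hat\Lambda_x$. The space of continuous functions on the unit sphere is separable. So the graph over $X_j$ splits into countably many pieces, on each of which:

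- $\theta$ is the same, and the error in (4.1) is at most $\theta|\xi|$ for $|\xi|\le r_0$, with the same $r_0$;
- $|d_x(\xi)-d_{x'}(\xi)|\le\theta|\xi|$ for all $\xi$;
- the diameter is at most $r_0/(1+1/\theta)$;
- the orthogonal projectors onto the spaces $\hat\Lambda_x$ are within $\varepsilon$ of the projector onto one of them, say $\hat\Lambda$.

Let $\hat x$ and $\hat x'=\hat x+rw$, $|w|=1$, lie in one piece. Estimating $\mathrm{dist}(\hat x'+r\xi,\mathcal G)$ from both points gives (4.2). Therefore every difference $\Delta$ of two points in the closure of a piece satisfies
$$\mathrm{dist}(\Delta,\hat\Lambda)\le2\varepsilon|\Delta| . \tag{4.3}$$

First take $\varepsilon=1/4$. The closure of a piece $Z$ is then a bounded Lipschitz graph over a subset of a space of dimension at most $q$. Hence $\mathcal H^q(\mathrm{Cl}\,Z)<\infty$.

Now split $Z$ again with an arbitrary $\varepsilon$, and make the closures of the new pieces into disjoint Borel sets. The value $\Phi(x)$ is a linear function of $\hat x$, of rank less than $q$ on each $\hat\Lambda$. By (4.3), this linear function maps a subset of diameter $r$ of a new piece into a set of measure at most $K\varepsilon r^q$, where $K$ depends only on $q$. Thus the image of $Z$ has outer measure at most a constant times $\varepsilon\,\mathcal H^q(\mathrm{Cl}\,Z)$. Let $\varepsilon\to0$.

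*ii)* Work in an open set where $F$ is a selection of $F_1,\dots,F_l$. For $x\in X_j$, call $i$ active if $F_i(x)=F(x)$. Consider the components of $F_i-F_{i'}$ for active $i,i'$, together with those affine functions defining the polyhedra which vanish at $x$. Let $\Lambda_0$ be the common kernel of their derivatives at $x$.

Translations by $\Lambda_0$ preserve $T(X,x)$. Also, $F'(x;\cdot)$ is a continuous selection of the active Jacobians. For $w\in\Lambda_0$ and active $i$, the function $t\mapsto F'(x;v+tw)-tJ_{F_i}(x)w$ is therefore continuous with finitely many values, so it is constant. Hence $\Lambda_0\subseteq\Lambda(x)$, and $F'(x;\cdot)=J_{F_i}(x)$ on $\Lambda_0$.

Among the scalar functions above, choose a maximal family with independent gradients at $x$. The set where they vanish and have independent gradients is a $C^\kappa$ manifold through $x$. Its tangent space at $x$ is $\Lambda_0$, so its dimension is some $k\le j$. Only finitely many manifolds arise in this way.

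On such a manifold, $x$ is a point of rank at most $q-2$ of the $C^\kappa$ map $(\Pi f_i,h_i)$ obtained from $F_i$, and its image is $\Phi(x)$. These images form a null set. This is clear if $k<q$. Otherwise it follows from Moreira's theorem, since $q-2+(k-q+2)/\kappa\le q$. □

In either case, the values $(f(x_0),b_g,h(x_0))$ with $x_0\in X_j$ and $b_g$ arbitrary form a negligible set.

**Theorem 4.3** *The rule is generic in each of the following cases:*

*i) $(H_X)$ holds and $p\le1$;*

*ii) $(H_X)$ holds and $n\le s+p+1$;*

*iii) $(H_\kappa)$ holds and $n\le s+p-1+2\kappa$.*

*Proof* By Theorem 4.2, a typical irregular point has corank at least two. Together with Lemma 3.2, this proves *i)*.

Suppose that such a point has $\dim\Lambda\ge n-1$. Modulo $h'(\Lambda)$, the set $h'(T)$ then consists of at most two rays in a space of dimension at least two. These lie in a closed half-space, which is the trivial case.

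So every typical irregular point belongs to $X_{n-2}$. Parts *ii)* and *iii)* follow from Lemmas 4.2 and 3.2. □

**Remark 4.1** Assumption $(H_X)$ cannot be omitted, even for linear data and $p=1$. Maximize $x_2$ subject to $x_1=b$ on the closed set
$$X=\{x_2\le0\}\cup\bigcup_{k\ge1}\big(2^{-k}\mathbb Z\times[0,1/k]\big).$$
For every irrational $b$ the solution is $(b,0)$. The tangent cone there is $\mathbb R^2$, and $(C_N)$ fails on it.

## 5 Generic multipliers in the differentiable case

In corank two the connectedness argument of Theorem 4.2 breaks down, because a curve in the plane can avoid a set of full measure. Part of its conclusion can be recovered by using a one-parameter family of curves.

**Lemma 5.1** *Assume $(H_X)$. Let $x_0$ be a typical point of corank two, not in the trivial case. Then no $v\in\Lambda(x_0)$ satisfies $F'(v)\in D^\circ+\mathbb R\bar g$.*

*Proof* Suppose that such a $v$ exists. Note that $h'(v)=0$.

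Choose a coordinate plane complementary to $h'(\Lambda)$, and accordingly write $h=(\tilde h,\check h)\in\mathbb R^{p-2}\times\mathbb R^2$. Let $\tilde R:\mathbb R^{p-2}\to\Lambda$ be a linear right inverse of $\tilde h'$. Since the trivial case is excluded, there are $v_\pm\in T$ with $h'(v_\pm)=(0,a_\pm)$ and $a_+,a_-$ linearly independent. Choose independent $c_1,c_2\in\mathbb Q^2$ spanning an open sector $O$ such that $a_+\in O$ and $a_-\notin\mathrm{Cl}(O)$.

For $0\le t\le t_0$, $|\theta|\le\varepsilon$ and $|\xi|\le\varepsilon'$ put
$$x=\omega\big(t(v+\theta^+v_++\theta^-v_-+\tilde R\xi)\big),\qquad \Psi=\frac{\tilde h(x)-\tilde h(x_0)}t,\qquad\eta=\check h(x)-\check h(x_0).$$
Here $\theta^\pm=\max(\pm\theta,0)$, and $\Psi=\xi$ at $t=0$. These maps are continuous. For $p=2$, both $\xi$ and $\Psi$ are absent.

There are constants $\gamma,K>0$ such that, for every small $\varepsilon$, one can choose $\varepsilon'\le\varepsilon$ and then $t_0$ so that the following hold for $t>0$:

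(a) $x\in X\cap B$, $\ f(x)\in f(x_0)+\gamma te+C$, $\ g(x)\in b_g+V$ and $|h(x)-b_h|\le K\varepsilon t$;

(b) $\Psi^T\xi>0$ when $|\xi|=\varepsilon'$;

(c) $\eta\in O$ when $\theta=\varepsilon$, and $\eta\notin\mathrm{Cl}(O)$ when $\theta=-\varepsilon$.

By (a) and efficiency, $(\Psi,\eta)$ does not vanish on the compact face $t=t_0$.

*Claim.* For $j=1$ or for $j=2$, the map $(\Psi,\eta)$ takes the value $(0,rc_j)$ for all small $r>0$.

Otherwise there are omitted values $(0,P_1)$ and $(0,P_2)$, where $P_j=r_jc_j$ with $r_j>0$ as small as desired. Let $\lambda$ be the linear form with $\lambda(P_1)=\lambda(P_2)=1$, and put $\Theta=(\Psi,\lambda(\eta)-1)$.

A zero of $\Theta$ with $\eta\in\mathrm{Cl}(O)$ has $\eta$ on the segment $[P_1,P_2]$. The endpoints are omitted, so $\eta\in O$. Such a zero has $t>0$, and it has $|\xi|<\varepsilon'$ by (b). If $r_1,r_2$ are small, it also has $t<t_0$.

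By the general homotopy invariance of the Brouwer degree [6], the degree of $\Theta(\cdot,\theta,\cdot)$ at $0$ on the open set
$$\{(t,\xi):0<t<t_0,\ |\xi|<\varepsilon',\ \eta(t,\theta,\xi)\in O\}$$
is therefore independent of $\theta$. For $\theta=-\varepsilon$ this set is empty and the degree is $0$.

For $\theta=\varepsilon$ the set is the whole open cylinder. There $\lambda(\eta)-1$ equals $-1$ at $t=0$. It is positive at $t=t_0$ when $r_1,r_2$ are small, because $\eta$ then ranges over a fixed compact subset of $O$. Together with (b), this shows that the linear homotopy to $(\xi,2t/t_0-1)$ has no zero on the boundary. So the degree is $\pm1$, a contradiction which proves the claim.

One index $j$ works for arbitrarily small $\varepsilon$. Put $c=(0,c_j)$. By (a), the value $h(x)=b_h+rc$ is attained with $t\ge r|c|/(K\varepsilon)$. Hence
$$z+rc+\frac{\gamma|c|}{K\varepsilon}\,re\in E_B\qquad\text{for all small }r>0 .$$
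This contradicts Lemma 3.1 *ii)*. □

**Theorem 5.1** *Let $F$ be Fréchet differentiable on $A$. The rule is generic in each of the following cases:*

*i) $(H_X)$ holds, and $p\le1$ or $n\le s+p+2$;*

*ii) $(H_\kappa)$ holds, and $p\le 1$ or $n\le s+p+2\kappa$.*

*Proof* By Theorem 4.3 one may suppose $p\ge2$. In view of Lemmas 4.2 and 3.2, it is enough to show that every typical irregular point $x_0$ lies in $X_{n-3}$. It is already known to lie in $X_{n-2}$, so suppose that $\dim\Lambda=n-2$.

The Jacobian $J_h(x_0)$ is surjective, since otherwise the trivial case occurs. Hence the corank is exactly two. The kernel of $J_h(x_0)$ restricted to $\Lambda$ then has dimension $n-p$, so $\mathrm{Ker}\,J_h(x_0)\subseteq\Lambda$.

By Lemma 5.1, the subspace $J_F(x_0)[\mathrm{Ker}\,J_h(x_0)]+\mathbb R\bar g$ of $Y$ misses $D^\circ$. Separation in $Y$ gives a nonzero $(\alpha_f,\alpha_g)\in C^+\times V^+$ which vanishes on this subspace. Thus complementarity holds, and $\alpha_f^TJ_f(x_0)+\alpha_g^TJ_g(x_0)=-\alpha_h^TJ_h(x_0)$ for some $\alpha_h$. This contradicts irregularity. □

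On the cone of interior directions, neither $(H_X)$ nor a bound on $n$ is needed.

**Corollary 5.1** *If $h$ is Fréchet differentiable at a typical point $x_0$, then $(C_N)$ holds on $U=I(X,x_0)$, whether or not this cone is convex.*

*Proof* The result is immediate if the cone is empty or $J_h(x_0)$ is not surjective. Otherwise the proof of Lemma 4.1, with $\sigma$ affine and $\omega(v)=x_0+v$, shows that every interior direction is covering. Apply Theorem 4.1. □

## 6 Exactness of the bounds

Two examples with $s=1$, $m=0$, $p=2$ and $C=\mathbb R_+$ are constructed first. Both use nested cubes, in the manner of Whitney [19] and Kaufman [9].

Fix integers $k\ge\nu\ge1$ and $M\ge2$, and an alphabet of $M^\nu$ letters. Let $Q_\emptyset$ be the unit cube of $\mathbb R^k$ centred at $0$. Inside each cube $Q_W$, place $M^\nu$ nonoverlapping cubes, called cells, which are $M$ times smaller and centred on $\mathbb R^\nu\times0$. Index the cells by the words obtained by adding one letter to $W$. The cube of such a word is concentric with its cell and three times smaller.

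Each infinite word determines one point. These points form a Cantor set $Z\subset\mathbb R^\nu\times0$.

For each nonempty word $W$, take rescaled copies $\psi_W$ and $\tilde\psi_W$ of two fixed smooth functions with values in $[0,1]$, such that:

- $\psi_W=1$ on $Q_W$;
- $\tilde\psi_W=1$ on the support of $\psi_W$;
- $\tilde\psi_W$ is supported in the interior of the cell of $W$.

Words of equal length $j$ have disjoint supports. Hence a series in these functions with coefficients $O(\beta^{-j})$ converges in $C^\kappa$ when $\beta>(3M)^\kappa$, and its derivative vanishes on $Z$. Below, letters are pairs of digits, $j$ is the length of $W$, and $(a_W,c_W)$ is its last letter.

**Example 6.1** Let $\nu>2\kappa$ and $k=\nu+3$. Take $M=K^2$ and $\beta=K^\nu$, with the integer $K$ so large that $\beta>(3M)^\kappa$. The letters are the $\beta^2=M^\nu$ pairs of digits in base $\beta$. Define the $C^\kappa$ map
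$$H=\sum_W\beta^{-j}\,(a_W\tilde\psi_W,\ c_W\psi_W).$$
Digit expansions show that $H(Z)=[0,1]^2$.

At a point outside $Z$, the words with $\tilde\psi_W\ne0$ form a finite chain. Both functions equal $1$ for all these words except possibly the last, and for the last either $\tilde\psi_W=1$ or $\psi_W=0$. So outside $Z$ at least one coordinate of $H$ is rational.

Let $\Gamma\subset\mathbb R^3$ be the union of the rays through $(1,0,0)$, $(0,1,0)$, $(0,-1,1)$ and $(0,-1,-1)$. Put
$$X=\mathbb R^\nu\times\Gamma,\qquad (f,h)(u,w)=w+(0,H(u,w)).$$
Let $b\in(0,1)^2$ have irrational coordinates, and take $x_0\in Z$ with $H(x_0)=b$. At a point of $X$ with $f>0$, the value $h=H$ has a rational coordinate. So $x_0$ is a global solution of $P(b)$, with value $0$.

Moreover $F'(T)=\Gamma$. The first ray forces $\alpha_f=0$, and the other three force $\alpha_h=0$. Hence $x_0$ is irregular.

In Example 6.1 the linearized problem has a feasible ascent direction. In the next example it has none, so the failure is caused by nonconvexity alone. The construction gives a planar set of positive measure, each point of which is the endpoint of a curve avoiding the set. This idea goes back to Nikodym [13].

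**Example 6.2** Take $k=\nu=3$ and $M=20$. The $8000$ letters are the pairs $(a,c)$ with $0\le a<64$ and $0\le c<125$.

The first digits of the letters of $W$ determine, in base $64$, an interval of length $64^{-j}$. Let $r_W$ be its right endpoint, with $r_\emptyset=1$, and let $W^-$ be $W$ without its last letter. Let $\theta_W$ be a rescaled smooth step, equal to $1$ on $(-\infty,r_W]$ and to $0$ on $[r_W+100^{-j}/2,\infty)$. Define
$$G(u)=1+\sum_W(r_W-r_{W^-})\tilde\psi_W(u),\qquad H(u,\tau)=\sum_W125^{-j}c_W\,\psi_W(u)\,\theta_W(\tau).$$
Both functions are $C^1$, since $60<64$ and $100<125$.

Let $S_1$ be $(0,1)$ with all the intervals $[i64^{-j},\,i64^{-j}+100^{-j}/2]$, $j\ge1$, $i\in\mathbb Z$, removed. Its measure is at least $1-\frac12\sum_{j\ge1}0.64^j=1/9$. For $\tau\in S_1$, $\theta_W(\tau)$ equals $1$ if $\tau<r_W$ and $0$ otherwise. The key property is
$$\tau\in S_1,\quad \tau>G(u)\quad\Longrightarrow\quad H(u,\tau)\in\mathbb Q . \tag{6.1}$$

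To verify it, consider the chain of words with $\psi_W(u)\neq0$.

- If the chain is infinite, all these values equal $1$ and $r_W\to G(u)<\tau$. So only finitely many terms of $H$ survive, and they are rational.
- If the chain is finite, only its last word $W$ can have $\psi_W(u)<1$. In that case $G(u)=r_W<\tau$, so $\theta_W(\tau)=0$. Again all terms are rational.

Now let $\Gamma$ be the union of the three nonnegative coordinate half-axes of $\mathbb R^3$. On $X=\mathbb R^3\times\Gamma$ consider the $C^1$ data
$$f=w_1,\qquad h=\big(G(u)+w_1,\ H(u,G(u)+w_1)\big)+w_2(-1,1)+w_3(-1,-1).$$
Let $b_1\in S_1$, and let $b_2\in(0,1)$ be irrational. Their digits, in bases $64$ and $125$, determine $u_0\in Z$ with $G(u_0)=b_1$ and $H(u_0,b_1)=b_2$. By (6.1), no feasible point has $f>0$. So $x_0=(u_0,0)$ is a global solution of $P(b)$.

The derivatives of $G$ at $u_0$ and of $H$ at $(u_0,b_1)$ vanish. Hence $F'(T)$ consists of the rays through
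$$(1,1,0),\qquad(0,-1,1),\qquad(0,-1,-1),$$
and it misses $D^\circ$. A multiplier $(\alpha_f,\alpha_1,\alpha_2)$ would satisfy $\alpha_f\geq0$, $\alpha_f+\alpha_1\le0$ and $\alpha_1\ge|\alpha_2|$, so it would be zero. Thus $(C_N)$ fails already on $\{v\in T:h'(v)\ne0\}$, for a set of right-hand sides of positive measure.

**Theorem 6.1** *Let $s\ge1$, $m\ge0$, $p\ge2$, $\kappa\ge1$ and the cones $C,V$ be given.*

*i) If $n>s+p+2\kappa$, the rule is not generic for some $C^\kappa$ data on a finite union of polyhedra.*

*ii) If $n>s+p-1+2\kappa$, the rule is not generic for some piecewise $C^\kappa$ data on $X=\mathbb R^n$.*

*The failure occurs at globally efficient points. For $\kappa=1$ it can be made to occur on the smaller cone $\{v\in T:h'(v)\neq0\}$.*

*Proof* First let $(s,m,p)=(1,0,2)$, with $C=\mathbb R_+$. Part *i)* is Example 6.1 with $\nu=n-3$.

For *ii)*, note that the four functions $(\min(\pm y_1,\pm y_2))^+$ on $\mathbb R^2$ are positive on disjoint quadrants. Multiplying them by generators of the rays of $\Gamma$ and adding gives a piecewise linear, positively homogeneous map $\chi$ of $\mathbb R^2$ onto $\Gamma$. The substitution $w=\chi(y)$ removes the set constraint and one variable. It preserves both $F(X)$ and the cone $F'(T)$ at the solutions considered. So $\nu=n-2$ gives *ii)*.

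For $\kappa=1$, use Example 6.2 in the same way, adding dummy variables if necessary.

In the general case, let $(f_0,h_0)$ be one of these examples. Choose a linear form $\ell$ on $\mathbb R^s$ which is positive on $C\setminus\{0\}$. Add the $s+p-3$ variables $y'\in\mathrm{Ker}\,\ell$ and $y''\in\mathbb R^{p-2}$, and put
$$f=f_0e+y',\qquad g=0,\qquad h=(h_0,y'').$$
Let $b_g\in-\mathrm{Int}(V)$, and let the first two components of $b_h$ be as in the example. These right-hand sides form a set of positive measure.

Every feasible point has $\ell(f)\le0$. So the solution of the example, together with any $y'$ and the prescribed $y''$, is globally efficient.

For a multiplier at this point, complementarity gives $\alpha_g=0$. The new variables force $\alpha_f$ to vanish on $\mathrm{Ker}\,\ell$, and they force the last $p-2$ components of $\alpha_h$ to vanish. The example then forces $\alpha_f^Te$ and the first two components of $\alpha_h$ to vanish. Hence $(a,b)$ is an irregular value for every $a\in\mathrm{Ker}\,\ell$, a set of positive $\mathcal H^{s-1}$ measure. □

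Theorems 4.3, 5.1 and 6.1 together prove the four equivalences stated in the Introduction. They compare with the known results as follows.

- The convexity hypotheses of [3] guarantee $U$-regularity at a given point. Under the assumptions of Theorems 4.3 and 5.1 they are superfluous at almost every value, even for $U=T(X,x_0)$. Corollary 5.1 removes the convexity of $I(X,x_0)$ required in [1], in the same sense and in every dimension.
- For $X=\mathbb R^n$, the cone $L$ on which [3] states its image space condition contains $\{v:h'(v)\ne0\}$. So, for Hadamard directionally differentiable data, the range "$p\le1$ or $n\le s+p+1$" is exact for $U=L$ as well. The exact range for this smaller cone when $\kappa>1$ is not determined here.
- Arguments based on Sard's theorem [17, 18] also yield linear independence of the constraints, which is not claimed here. For the Fritz John rule on the whole tangent cone much less smoothness is needed. With a scalar objective, $p\ge2$ and $C^\kappa$ data on a finite union of polyhedra, the exact requirement on $\kappa\ge1$ is $\kappa\ge(n-p-1)/2$.
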